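# Discrete-time Rigid Body Pose Estimation based on an Exact Solution of the Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational pose estimators are designed to make the kinetic and potential energies of the estimation errors small, but they are derived from a stationarity condition and do not minimize these energies. Here the minimization is carried out exactly, in discrete time. For a logarithmic kinetic energy and Wahba's potential with arbitrary weights, the Bellman equation is solved in closed form on all of SO(3), for every step size. The result is an explicit pose filter whose gain solves a Riccati equation evaluated at the current error. With exact measurements, the filter minimizes the total energy from every initial estimate and is globally exponentially stable, with sharp rates. With a supervisor that has no effect on exact data, its energy on every noisy measurement sequence is within a constant factor of the noncausal minimum, uniformly as the step size tends to zero. The continuous-time linear quadratic regulator problem on SO(3) is also solved for an arbitrary state weight and a scalar control weight.

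## 1 Introduction

A vehicle without satellite navigation must infer its position and attitude from its own sensors. Inertial sensors report how the pose changes between samples, and optical sensors locate known beacons. Any estimator that combines them trades the size of its corrections against its disagreement with the beacons. For small errors, the best trade-off is given by a Riccati equation. For large errors, it is given by a nonlinear Bellman equation on SE(3).

Nonlinear observers on Lie groups converge almost globally [12], and hybrid ones globally [23], but they are not derived by minimizing a cost. The variational estimator of Izadi and Sanyal [10] treats Wahba's cost [22] as a potential energy and the velocity residual as the source of a kinetic energy. Our starting point is its discrete-time counterpart by Bhatt, Sukumar and Sanyal [3], whose stated aim is to minimize the energy stored in the errors. Their filter is implicit, and its almost global stability is derived using a first-order expansion of the matrix exponential. Its optimality refers to the Lagrange–d'Alembert condition for the *difference* of the two energies. That paper closes by asking for a cost function that yields an explicit filter.

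Minimizing the *sum* of the energies is harder. Saccon, Hauser and Aguiar [17] posed the continuous-time attitude problem as the analogue on SO(3) of the linear quadratic regulator. They solved it for a special class of weights and explored general weights numerically; see also [1]. Recent treatments of Bellman equations on rotation groups are numerical [11, 24]. State-dependent Riccati gains are a common substitute, but are in general only locally optimal [4]. Mortensen's minimum-energy filter [14] uses energies of the same kind and is usually truncated on Lie groups [18, 25]. Van Goor and Mahony [21] solve a version of it exactly, with the disturbance entering linearly in an embedding space.

In this paper we solve the Bellman equation for arbitrary beacon geometry, weights and step size. The value function is a difference of two traces, and the optimal correction takes one $3\times3$ singular value decomposition. We know of no earlier closed-form global solution for general Wahba weights, in discrete or continuous time. The resulting pose filter is explicit, minimizes the energy and converges from every initial estimate. As in [3], these statements concern fixed beacons and exact measurements. For noisy measurements we prove optimality up to a constant factor, with no assumption on the noise. This competitive criterion comes from online optimization and linear control [7, 8].

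Section 2 fixes the notation and the measurement model, and Section 3 defines the energy. The Bellman equation is solved in Section 4. Section 5 gives the filter and proves its optimality and stability. Noise is treated in Section 6. Section 7 contains an example and Section 8 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation and preliminaries

For $x\in\mathbb R^3$, $x^\times$ is the cross-product matrix. The unit quaternions $\pm q$, with $q=(s,x)\in S^3$, represent a rotation through the angle $\vartheta\in[0,\pi]$ given by $|s|=\cos(\vartheta/2)$. Let $e_0=(1,0,0,0)$ and $S^3_+=\{q\in S^3:s\ge0\}$. A half-turn has two representatives in $S^3_+$, and every other rotation has one. Define
$$A(q)=sI-x^\times,\qquad \Xi(q)=\begin{bmatrix}-x^T\\ A(q)\end{bmatrix}.$$
The columns of $\Xi(q)$ form an orthonormal basis of $q^\perp$, and
$$\det A=s,\qquad Ax=sx,\qquad AA^T=A^TA=I-xx^T. \tag{1}$$
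Let $\operatorname{cay}(\gamma)=(I+\gamma^\times)(I-\gamma^\times)^{-1}$. If $q$ represents $Q$, then $\operatorname{cay}(\gamma)Q$ is represented by the quaternion product
$$c\circ q=\frac{q+\Xi(q)\gamma}{\sqrt{1+|\gamma|^2}},\qquad c=\frac{(1,\gamma)}{\sqrt{1+|\gamma|^2}}. \tag{2}$$
For rotations $R,R'$ represented by $q,q'$, put $\delta(R,R')=\min|q\pm q'|$. This is a bi-invariant metric, bounded by $\sqrt2$.

For $\mu\ge0$, let $z(\mu)=1+\mu/2-\sqrt{\mu+\mu^2/4}$ be the root in $(0,1]$ of $(1-z)^2=\mu z$. Set
$$\phi=1-z-\log z,\qquad \psi=\frac{z}{1-z}\quad(\mu>0).$$
Direct calculation gives
$$\psi+\psi^2=\frac1\mu,\qquad \phi(\mu)=\inf_{p>0}\big\{\mu p+\log(1+1/p)\big\}, \tag{3}$$
with the infimum attained at $p=\psi(\mu)$ when $\mu>0$. In particular, $\phi$ is increasing and concave. Scalar functions act on symmetric matrices through their eigenvalues.

### 2.2 Measurement model

The pose at time $t_i=ih$ is $g_i=(R_i,b_i)\in\mathrm{SE}(3)$, acting on points by $g_ia=R_ia+b_i$. As in [3], the sensors measure the body-frame coordinates $R_i^Td_j$ of finitely many known vectors $d_j$, which may be inertial directions or differences of beacon positions. They also measure the body-frame position $\bar a_i=g_i^{-1}\bar p$ of the beacon centroid $\bar p$. The measured values are $l^m_{j,i}$ and $\bar a^m_i$.

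**Assumption 1.** The point $\bar p$, the vectors $d_j$ and their weights $w_j>0$ are constant, and the $d_j$ are not all collinear.

## 3 Discrete Kinematics and the Energy of an Estimate

Write $g_i=g_{i-1}u_i$. Integrating the measured velocities over one step gives a measured increment $u_i^m\in\mathrm{SE}(3)$. Any integration rule may be used, and its error counts as noise. The measurements are *exact* if $u^m_i=u_i$, $l^m_{j,i}=R_i^Td_j$ and $\bar a^m_i=\bar a_i$.

Consider any sequence of estimates $\hat g_i=(\hat R_i,\hat b_i)$. Its predictions are $\hat g_i^-=\hat g_{i-1}u^m_i$, with rotation parts $\hat R_i^-$. Its corrections are $\Delta_i=\hat g_i(\hat g_i^-)^{-1}$, with rotation parts $C_i$. For gains $m,k_p,\kappa>0$, define
$$\mathcal T_i=\frac{2m}{h^2}\log\frac4{1+\operatorname{tr}C_i}+\frac m{2h^2}|\Delta_i\bar p-\bar p|^2,$$
$$\mathcal U_i=\frac{k_p}2\sum_jw_j|d_j-\hat R_il^m_{j,i}|^2+\frac\kappa2|\bar p-\hat g_i\bar a^m_i|^2,\qquad \mathcal E_n=h\sum_{i=1}^n(\mathcal T_i+\mathcal U_i).$$

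The potential is that of [3], up to the scaling of $\kappa$. The kinetic energy differs from theirs in two ways. Translation is measured at the beacon centroid, which is the convention of [10] with the origin placed there. Also, a correction through the angle $h\omega$ costs $-(4m/h^2)\log\cos(h\omega/2)=m\omega^2/2+O(h^2)$. This logarithmic function was used in attitude control by Tsiotras [20]. Corollary 1 below covers the cost $m\omega^2/2$ itself.

Put $\hat a_i=\hat g_i^{-1}\bar p$ and $\hat a_i^-=(u^m_i)^{-1}\hat a_{i-1}$, and let
$$K=\sum_jw_jd_jd_j^T,\qquad M=\frac{k_ph^2}m\big((\operatorname{tr}K)I-K\big),\qquad \nu=\frac{\kappa h^2}m .$$
By Assumption 1, the eigenvalues of $M$ satisfy $0<\mu_1\le\mu_2\le\mu_3$. The pair $(\hat R_i,\hat a_i)$ parametrizes $\hat g_i$. Since rigid motions preserve distances, $\mathcal E_n=\frac{2m}hJ^r_n+\frac m{2h}J^t_n$, where
$$J^r_n=\sum_{i=1}^n\Big[\log\frac4{1+\operatorname{tr}C_i}+U^m_i(\hat R_i)\Big],\qquad U^m_i(R)=\frac{k_ph^2}{4m}\sum_jw_j|R^Td_j-l^m_{j,i}|^2,$$
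$$J^t_n=\sum_{i=1}^n\big[\,|\hat a_i-\hat a_i^-|^2+\nu|\hat a_i-\bar a^m_i|^2\,\big].$$
If $q=(s,x)$ represents $RR'^T$, then $|R^Td-R'^Td|=2|x\times d|$. Hence
$$\frac{k_ph^2}{4m}\sum_jw_j|R^Td_j-R'^Td_j|^2=x^TMx\in\Big[\frac{\mu_1}2\delta(R,R')^2,\ \mu_3\delta(R,R')^2\Big]. \tag{4}$$

Let $q_i$ represent the attitude error $Q_i=\hat R_iR_i^T$, and let $y_i=R_i(\hat a_i-\bar a_i)$. With exact measurements, $Q_i=C_iQ_{i-1}$ and $R_i(\hat a_i^--\bar a_i)=y_{i-1}$. Therefore, whatever the motion,
$$J^r_n=\sum_{i=1}^n\ell(q_{i-1},q_i),\qquad J^t_n=\sum_{i=1}^n\big[\,|y_i-y_{i-1}|^2+\nu|y_i|^2\,\big], \tag{5}$$
where, for $q'=(s',x')$,
$$\ell(q,q')=-\log\big((q^Tq')^2\big)+x'^TMx'\in[0,\infty].$$

## 4 Exact Solution of the Bellman Equation

In this section $M$ may be any positive definite matrix. For $q\in S^3$, define
$$r=M^{1/2}x,\qquad H=M^{1/2}A(q),\qquad N=H^TH,$$
$$V(q)=\operatorname{tr}\phi(M)-\operatorname{tr}\phi(N). \tag{6}$$
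By (1), $N$ has the same eigenvalues as $HH^T=M-rr^T$. Thus $V$ is continuous, even and nonnegative, and $V(e_0)=0$.

On $S^3_+$ we have $\det H\ge0$ and $\operatorname{rank}H\ge2$. There is therefore a unique $O\in\mathrm{SO}(3)$ with $H=ON^{1/2}$. By uniqueness and compactness, it depends continuously on $q\in S^3_+$. Define
$$\gamma(q)=-z(N)^{1/2}O^Tr,\qquad q^+=\frac{q+\Xi(q)\gamma(q)}{\sqrt{1+|\gamma(q)|^2}}. \tag{7}$$
If $H=O_1\operatorname{diag}(\sigma_j)O_2^T$ is a singular value decomposition with $O_1,O_2\in\mathrm{SO}(3)$, this reads
$$\gamma(q)=-O_2\operatorname{diag}\Big(\sqrt{1+\sigma_j^2/4}-\sigma_j/2\Big)O_1^Tr .$$
Since $z\le1$ and $z=\mu\psi^2$,
$$|\gamma(q)|^2\le x^TMx,\qquad\text{and}\qquad \gamma(q)=-\psi(N)H^Tr\ \text{ if }s>0. \tag{8}$$

### 4.1 Two lemmas on covariance matrices

We express $\operatorname{tr}\phi(N)$ as a minimum over covariance matrices on $q^\perp$. We then move a covariance from $q^\perp$ to $q'^\perp$ at a cost of at most $\ell(q,q')$.

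Let $\mathbf M=\operatorname{diag}(0,M)$. Let $\mathcal P(q)$ be the set of positive semidefinite $4\times4$ matrices with kernel $\mathbb Rq$. For $P\in\mathcal P(q)$, let $\operatorname{pdet}P$ be the product of its three positive eigenvalues, and put
$$\mathcal F(P)=\operatorname{tr}(\mathbf MP)+\log\det(I+P)-\log\operatorname{pdet}P .$$
Functionals of this form occur in Gaussian sequential rate-distortion theory [19].

**Lemma 1.** *Every $P\in\mathcal P(q)$ satisfies $\mathcal F(P)\ge\operatorname{tr}\phi(N)$. If $s\ne0$, equality holds for $P(q):=\Xi\,\psi(N)\,\Xi^T$. Moreover, $P(q)$ is then the only $P\in\mathcal P(q)$ for which the lower right $3\times3$ block of $P+P^2$ equals $M^{-1}$.*

*Proof.* Write $P=\Xi\bar P\Xi^T$, where $\bar P$ has eigenvalues $p_j>0$ and orthonormal eigenvectors $v_j$. Since $\Xi^T\mathbf M\Xi=N$, equation (3) and Jensen's inequality give
$$\mathcal F(P)=\sum_j\big[p_j\,v_j^TNv_j+\log(1+1/p_j)\big]\ge\sum_j\phi(v_j^TNv_j)\ge\sum_jv_j^T\phi(N)v_j=\operatorname{tr}\phi(N).$$
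If $s\neq0$, then $N$ is positive definite, and both inequalities are equalities for $\bar P=\psi(N)$.

The lower right block of $P+P^2$ is $A(\bar P+\bar P^2)A^T$. It equals $M^{-1}$ exactly when $\bar P+\bar P^2=N^{-1}$. By (3), the only positive definite solution is $\psi(N)$. ∎

**Lemma 2.** *Let $P\in\mathcal P(q)$ and $q'\in S^3$, with $q^Tq'\ne0$. Set*
$$\alpha=1+q'^TPq',\qquad v=\alpha^{-1/2}(I+P)q',\qquad P'=P+q'q'^T-vv^T .$$
*Then $P'\in\mathcal P(q')$ and*
$$\mathcal F(P')=\mathcal F(P)+\ell(q,q')-v^T\mathbf Mv. \tag{9}$$

*Proof.* The adjugate of $P$ is $(\operatorname{pdet}P)qq^T$. Hence $S=P+q'q'^T$ has determinant $(q^Tq')^2\operatorname{pdet}P>0$ and is positive definite. Also $Sq'=(I+P)q'$. In an orthonormal basis beginning with $q'$, we therefore have
$$S=\begin{bmatrix}\alpha&f^T\\ f&B\end{bmatrix},\qquad I+P=\begin{bmatrix}\alpha&f^T\\ f&I+B\end{bmatrix},\qquad P'=\begin{bmatrix}0&0\\0&B-ff^T/\alpha\end{bmatrix}$$
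for some $f$ and $B$. Taking Schur complements shows that $P'\in\mathcal P(q')$ and
$$\operatorname{pdet}P'=\frac{(q^Tq')^2\operatorname{pdet}P}\alpha,\qquad \det(I+P')=\frac{\det(I+P)}\alpha .$$
The factor $\alpha$ cancels in $\mathcal F(P')$. Finally, $\operatorname{tr}(\mathbf MP')=\operatorname{tr}(\mathbf MP)+x'^TMx'-v^T\mathbf Mv$, and (9) follows. ∎

### 4.2 The value function in discrete time

The central result of the paper can now be proved.

**Theorem 1.** *The function (6) satisfies the Bellman equation*
$$V(q)=\min_{q'\in S^3}\big\{\ell(q,q')+V(q')\big\}\qquad\text{for all }q\in S^3 .$$
*For $q\in S^3_+$, the minimum is attained at $q^+$. If $s>0$, it is attained only at $\pm q^+$, and the scalar part of $q^+$ is positive.*

*Proof.* Suppose first that $s>0$, and take $P=P(q)$. Lemmas 1 and 2 give
$$\operatorname{tr}\phi(N(q'))\le\mathcal F(P')=\operatorname{tr}\phi(N(q))+\ell(q,q')-v^T\mathbf Mv$$
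whenever $\ell(q,q')$ is finite. Equivalently,
$$\ell(q,q')+V(q')\ge V(q)+v^T\mathbf Mv\ge V(q). \tag{10}$$
The kernel of $\mathbf M$ is $\mathbb Re_0$. So the second inequality is strict unless $q'$ is parallel to $(I+P)^{-1}e_0$.

We identify this direction. We have $e_0=sq-\Xi x$. By (3), $(I+\psi(N))^{-1}=\psi(N)N$, and by (1), $Nx=sH^Tr$. Using (8),
$$(I+P)^{-1}e_0=sq-\Xi\,\psi(N)Nx=s\big(q+\Xi\gamma(q)\big). \tag{11}$$
The direction is therefore that of $q^+$. Its scalar part is positive because $e_0^T(I+P)^{-1}e_0>0$.

It remains to show that the first inequality in (10) is an equality for $q'=q^+$. With $S=P+q'q'^T$,
$$S+S^2=P+P^2+(I+P)q'q'^T+q'q'^T(I+P),\qquad P'=S-vv^T .$$
Both $(I+P)q'$ and $v$ are multiples of $e_0$. Hence $P'+P'^2$ differs from $P+P^2$ only by terms of the form $e_0f^T$ and $fe_0^T$, whose lower right blocks vanish. By Lemma 1, $P'=P(q')$. Thus $\mathcal F(P')=\operatorname{tr}\phi(N(q'))$, as required.

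Both the inequality $\ell(q,q')+V(q')\ge V(q)$ and the equality at $q^+$ extend to $s=0$ by continuity. The case $s<0$ follows because $V$ and $\ell$ are even in $q$. ∎

*Remark 1.* For $s>0$, the gain $\bar P=\psi(N)$ in (8) solves $\bar P^{-1}=(\bar P+I)^{-1}+H^TH$. This is the steady-state Kalman equation for the residual $r$, whose Jacobian with respect to $\gamma$ at $\gamma=0$ is $H$. For this choice of residual, then, the state-dependent Riccati gain is globally optimal.

*Remark 2.* The Euler–Lagrange equations of $\ell$ are, up to the sign of the potential, Ragnisco's integrable discretization [16] of the Neumann problem [15]. The asymptotic orbits of the continuous problem were studied by Devaney [5]. The eigenvalues of $N$ are its classical separating coordinates, and this suggested the form of (6). The proof above does not use integrability.

### 4.3 The value function in continuous time

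The same matrices solve the problem of [17] for every state weight when the control weight is scalar. Note that $x^TMx=\frac12\operatorname{tr}(K(I-Q))$ if $M=(\operatorname{tr}K)I-K$.

**Theorem 2.** *The minimum of $\int_0^\infty(\frac14|\omega|^2+x^TMx)\,dt$ subject to $\dot Q=\omega^\times Q$, starting from the rotation represented by $q$, is*
$$V_c(q)=2\operatorname{tr}M^{1/2}-2\operatorname{tr}N^{1/2}.$$
*It is attained by the feedback $\omega=-2O^Tr$ on $S^3_+$.*

*Proof.* We have $\dot q=\frac12\Xi\omega$ and $\dot r=\frac12H\omega$. For $s>0$, differentiating $\operatorname{tr}N^{1/2}=\operatorname{tr}(M-rr^T)^{1/2}$ gives
$$\dot V_c=r^T(HH^T)^{-1/2}H\omega=r^TO\omega. \tag{12}$$
So the continuous even function $V_c$ has a gradient of norm $2|r|$ on both open hemispheres. It is therefore Lipschitz, with local Lipschitz constant at most $2|r|$ at every point. Along any absolutely continuous path,
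$$-\dot V_c\le|r||\omega|\le\tfrac14|\omega|^2+|r|^2\quad\text{almost everywhere}.$$
A path of finite cost has $r\to0$, and hence $V_c\to0$, along some sequence of times. Its cost is thus at least $V_c(q)$.

Under the feedback, $Hx=sr$ gives $\dot s=x^TO^Tr=x^TN^{1/2}x/s$ for $s>0$. Since $N\succeq\mu_1(I-xx^T)$ and the matrix square root is monotone [9],
$$\dot s\ge\sqrt{\mu_1}\,(1-s^2).$$
This bound extends to $s=0$ by continuity. Solutions therefore exist from every point of $S^3_+$, have $s>0$ for $t>0$, and tend to $e_0$. By (12), their cost is $\int_0^\infty2|r|^2dt=V_c(q)$. ∎

For $M=I$ this gives $V_c=2-\sqrt{1+\operatorname{tr}Q}$, the known isotropic solution [1, 17].

## 5 Discrete-time Globally Exponentially Stable and Optimal Pose Estimator

Let $R^m_i$ be any minimizer of $U^m_i$, computed for example by a singular value decomposition [13]. Let $q_i^-\in S^3_+$ represent $\hat R_i^-(R^m_i)^T$, with either sign at a half-turn. The estimator is
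$$\begin{cases}\hat R_i=\operatorname{cay}\big(\gamma(q_i^-)\big)\,\hat R_i^-,\\[2pt] \hat a_i=z(\nu)\,\hat a_i^-+(1-z(\nu))\,\bar a^m_i,\\[2pt] \hat b_i=\bar p-\hat R_i\hat a_i .\end{cases} \tag{13}$$
With exact measurements, its errors obey $q_i=q_{i-1}^+$ and $y_i=z(\nu)y_{i-1}$.

**Theorem 3.** *Let the measurements be exact. For every $h>0$, every motion and every $\hat g_0$, the estimator (13) minimizes $\mathcal E_\infty$ over all sequences in $\mathrm{SE}(3)$ that start at $\hat g_0$. The minimum is*
$$\frac{2m}hV(q_0)+\frac m{2h}\big(1-z(\nu)\big)|y_0|^2 .$$
*If $Q_0$ is not a half-turn, no other sequence attains it.*

*Proof.* With $z=z(\nu)$, we have the identity
$$|y'-y|^2+\nu|y'|^2+(1-z)|y'|^2=(1-z)|y|^2+|y'-zy|^2/z .$$
Sum this identity and the inequality of Theorem 1 along any sequence. By (5),
$$J^r_n\ge V(q_0)-V(q_n),\qquad J^t_n\ge(1-z)\big(|y_0|^2-|y_n|^2\big).$$
If the energy is finite, then $x_n\to0$ and $y_n\to0$, which gives the lower bound.

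For (13), both inequalities are equalities. Its energy is therefore finite and equals the lower bound. Any minimizer must give equality at every step, so uniqueness follows from the identity and the last statement of Theorem 1. ∎

**Corollary 1.** *Let the measurements be exact and $\mu_3<1$. Replace the rotational kinetic energy by $m\omega^2/2$, where $h\omega$ is the angle of $C_i$. Then the energy of (13) is at most $(1-\mu_3)^{-1}=1+O(h^2)$ times the infimum, for every initial estimate.*

*Proof.* In $J^r$, the cost of a step of length $\theta=\arccos|q_{i-1}^Tq_i|$ changes from $-2\log\cos\theta$ to the smaller value $\theta^2$. The new rotational cost of (13) is thus at most $V(q_0)$.

Now take any error sequence. Inserting a midpoint in a step with $\theta^2>2\mu_3$ saves $\theta^2/2$ and adds at most $\mu_3$. We may therefore assume that $\theta^2\le2\mu_3$ for all steps. By convexity of the tangent,
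$$-2\log\cos\theta\le\theta\tan\theta\le\frac{\theta^2}{\cos\theta}\le\frac{\theta^2}{1-\mu_3}.$$
Hence the new cost of the sequence is at least $(1-\mu_3)V(q_0)$. The translational cost is unchanged. ∎

**Theorem 4.** *Let $\vartheta$ and $\vartheta^+$ be the rotation angles of $q\in S^3_+$ and $q^+$, and let $\rho=\sqrt{1+\mu_1}-\sqrt{\mu_1}$. Then*
$$\tan\frac{\vartheta^+}2\le z(\mu_1)\tan\frac\vartheta2,\qquad \tan\frac{\vartheta^+}4\le\rho\tan\frac\vartheta4, \tag{14}$$
*and neither constant can be lowered. Consequently, with exact measurements, the estimator (13) is globally exponentially stable at $\hat g_ig_i^{-1}=I$ for every $h>0$.*

*Proof.* By continuity we may assume $0<s<1$. Put $\xi=x/s$, and define $\xi^+$ likewise from $q^+$. Let $B\succ0$ be the lower right block of $P(q)$, and let $f$ be its lower left column. From $P(q)q=0$, equation (11) and Lemma 1,
$$f=-B\xi=-(I+B)\xi^+,\qquad B+B^2+ff^T=M^{-1}. \tag{15}$$

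Let $a=|\xi|=\tan(\vartheta/2)$ and $b=|\xi^+|=\tan(\vartheta^+/2)>0$. Put $n=\xi^+/b$ and $\alpha=n^TBn$. The first relation in (15) gives
$$a\ge n^T\xi=b(1+n^TB^{-1}n)\ge b(1+1/\alpha).$$
Thus $a>b$ and $\alpha\ge b/(a-b)$. The second relation, evaluated on $n$, gives $1/\mu_1\ge\alpha+\alpha^2+(1+\alpha)^2b^2$. Combining the two,
$$(a-b)^2\ge\mu_1\,ab\,(1+ab). \tag{16}$$
In particular $(1-b/a)^2\ge\mu_1b/a$, which is the first bound in (14).

For the second, write $\tan(\vartheta/4)=e^{-\tau}$ and $\tan(\vartheta^+/4)=e^{-\tau-2d}$, with $\tau,d>0$. Then $1/a=\sinh\tau$ and $1/b=\sinh(\tau+2d)$. Dividing (16) by $a^2b^2$ gives
$$4\cosh^2(\tau+d)\sinh^2d\ge\mu_1\big(\cosh^2(\tau+d)-\sinh^2d\big).$$
Since $\cosh(\tau+d)\ge\cosh d$, we obtain $4\sinh^2d\ge\mu_1/\cosh^2d$. That is, $\sinh2d\ge\sqrt{\mu_1}$, or $e^{-2d}\le\rho$.

If $Mx=\mu_1x$, then $\gamma(q)=-\sqrt{\mu_1z(\mu_1s^2)}\,x$. Along this axis the first constant is approached as $s\to1$, and the second is attained at $s=0$.

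Finally, $|y_i|=z(\nu)^i|y_0|$, and the translation part of $\hat g_ig_i^{-1}$ is $(I-Q_i)\bar p-Q_iy_i$. Together with (14), this proves global exponential stability. ∎

With $t=\tan(\vartheta/4)\le1$ we have $|q-e_0|^2=4t^2/(1+t^2)$. The second bound in (14) therefore implies
$$|q^+-e_0|^2\le\frac{2\rho^2}{1+\rho^2}|q-e_0|^2=(1-\lambda)|q-e_0|^2,\qquad \lambda:=\sqrt{\frac{\mu_1}{1+\mu_1}}. \tag{17}$$

As a function on SO(3), the optimal correction jumps across the half-turns. Global stability is thus consistent with the obstruction for continuous feedback [2].

## 6 Estimation from Noisy Measurements

Noise can make the correction chatter near a half-turn. As in sample-and-hold stabilization [6], we prevent this by holding the target fixed for a while when the error is large.

Let $F_i$ and $F^m_i$ be the rotation parts of $u_i$ and $u^m_i$. Put $\Gamma_0=I$ and
$$\Gamma_i=F^m_1\cdots F^m_i,\qquad X_i=\hat R_i\Gamma_i^T,\qquad Y_i=R^m_i\Gamma_i^T .$$
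The attitude update in (13) is $X_i=\operatorname{cay}(\gamma(q))X_{i-1}$, where $q\in S^3_+$ represents $X_{i-1}Z_i^T$ and the *target* is $Z_i=Y_i$.

Let $L=\lceil1/\lambda\rceil$, so that $1\le\lambda L\le2$. Divide time into blocks $\mathcal B_k=\{kL+1,\dots,(k+1)L\}$ for $k\ge0$, and put $\mathcal B_{-1}=\emptyset$. For $k\ge1$, let $\bar Y_k\in\mathrm{SO}(3)$ minimize $\sum_{i\in\mathcal B_{k-1}}\|Y-Y_i\|_F^2$ over $Y$. Computing it requires only the sum of the $Y_i$ over the previous block.

The *supervised estimator* is (13) with one change: if $k\ge1$ and $\delta(X_{kL},\bar Y_k)>1/2$, it uses $Z_i=\bar Y_k$ throughout $\mathcal B_k$. We call such a block *held*. Exact measurements give $Y_i=\bar Y_k=R_0$, so Theorems 3 and 4 apply to the supervised estimator as well.

In this section $\chi=\mu_3/\mu_1$, which depends only on the vectors $d_j$ and their weights. The symbol $c_0$ denotes absolute constants. We assume $\mu_3\le1$, which is an upper bound on $h$ and gives $\mu_3\le2\chi\lambda^2$.

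**Lemma 3.** *Let $X\in\mathrm{SO}(3)$ and $G^2=L^{-1}\sum_{i\in\mathcal B_{k-1}\cup\mathcal B_k}\delta(Y_i,X)^2$. If $k=0$, assume that $\delta(X_0,X)\le1/2$. Then, for $0\le j\le L$,*
$$\delta(X_{kL+j},X)\le(1-\lambda/4)^{j/2}\,\delta(X_{kL},X)+43\sqrt\chi\,G .$$

*Proof.* We have $4\delta(Y,Y')^2\le\|Y-Y'\|_F^2\le8\delta(Y,Y')^2$. For $k\geq1$, the minimality of $\bar Y_k$ and the triangle inequality therefore give
$$\delta(\bar Y_k,X)\le(1+\sqrt2)G\le3G. \tag{18}$$
In a held block, (17) gives $\delta(X_{kL+j},\bar Y_k)\le(1-\lambda)^{j/2}\delta(X_{kL},\bar Y_k)$, and the claim follows from (18).

In any other block, $\delta(X_{kL},X)\le\frac12+3G$. Consider a step with $\delta(X_{i-1},X)\le1$. Let $q,\tilde q\in S^3_+$ represent $X_{i-1}Y_i^T$ and $X_{i-1}X^T$. The scalar part of $\tilde q$ is at least $1/2$, so $|q+\tilde q|\ge1/2$. It follows that $|q-\tilde q|\le4\delta(Y_i,X)$.

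Let $c$ be the correction quaternion in (2), and put $D(v)=|v-e_0|^2$. On $S^3$, the function $D(c\circ v)-D(v)$ equals $-2(\bar c-e_0)^Tv$, where $\bar c$ is the conjugate of $c$. By (8), $|\bar c-e_0|\le|\gamma(q)|\le\sqrt{\mu_3D(q)}$. Comparing $v=\tilde q$ with $v=q$ and using (17),
$$\begin{aligned}D(c\circ\tilde q)-D(\tilde q)&\le-\lambda D(q)+2\sqrt{\mu_3D(q)}\,|q-\tilde q|\\ &\le-\frac\lambda2D(q)+\frac{2\mu_3}\lambda|q-\tilde q|^2\\ &\le-\frac\lambda4D(\tilde q)+\frac92\chi\lambda|q-\tilde q|^2 .\end{aligned}$$
The last line uses $D(q)\ge\frac12D(\tilde q)-|q-\tilde q|^2$. Thus
$$\delta(X_i,X)^2\le(1-\lambda/4)\,\delta(X_{i-1},X)^2+72\chi\lambda\,\delta(Y_i,X)^2 .$$

As long as the preceding distances are at most $1$, iteration gives
$$\delta(X_{kL+j},X)\le(1-\lambda/4)^{j/2}\delta(X_{kL},X)+12\sqrt\chi\,G\le\tfrac12+15\sqrt\chi\,G .$$
If $30\sqrt\chi\,G\le1$, this holds for the whole block by induction. Otherwise the claim follows from $\delta\le\sqrt2\le43\sqrt\chi\,G$. ∎

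**Theorem 5.** *Let $\mu_3\le1$. The supervised estimator has the following properties.*

*(a) For all measurement sequences, all $n$, and every sequence $g^*_i\in\mathrm{SE}(3)$ with $g_0^*=\hat g_0$,*
$$\mathcal E_n(\hat g)\le c_0\,\chi^2\,\mathcal E_n(g^*).$$
*The sequence $g^*$ may be chosen with knowledge of all the measurements.*

*(b) If $\delta(R^m_i,R_i)\le\varepsilon$ and $\delta(F^m_i,F_i)\le\eta$ for all $i$, then, from every initial estimate,*
$$\delta(\hat R_i,R_i)\le4e^{-\lambda i/8}\,\delta(\hat R_0,R_0)+c_0\sqrt\chi\,(\varepsilon+\eta/\lambda).$$

*Proof.* For any sequence of rotations $R_i^*$, put $X^*_i=R^*_i\Gamma_i^T$ and
$$\delta_i=\delta(X_i,X^*_i),\qquad \varepsilon_i=\delta(Y_i,X_i^*),\qquad \eta_i=\delta(X^*_i,X^*_{i-1}),$$
$$\beta_k=\sum_{i\in\mathcal B_k}\eta_i+\Big(\frac1L\sum_{i\in\mathcal B_k}\varepsilon_i^2\Big)^{1/2}.$$
Apply Lemma 3 with $X=X^*_{kL}$. Minkowski's inequality gives $G\le\beta_{k-1}+\beta_k$, and $\delta(X^*_{kL+j},X)\le\beta_k$. Hence
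$$\delta_{kL+j}\le e^{-\lambda j/8}\delta_{kL}+44\sqrt\chi\,(\beta_{k-1}+\beta_k),\qquad0\le j\le L, \tag{19}$$
provided that $k\ge1$ or $\delta_0\le1/2$. For $j=L$, the first factor is at most $e^{-1/8}$.

To prove (b), take $R^*_i=R_i$. Then $\eta_i=\delta(F_i,F^m_i)$, so $\beta_k\le\varepsilon+2\eta/\lambda$. Iterating (19) gives the claim. If $\delta_0>1/2$, use $\delta_i\le\sqrt2\le3\delta_0$ on the first block and note that $3e^{\lambda L/8}\le4$.

To prove (a), let $R_i^*$ be the rotation part of $g^*_i$, so that $\delta_0=0$. Since the estimator is causal, we may set $Y_i=X^*_i=X^*_n$ for $i>n$. Young's convolution inequality applied to (19) with $j=L$ gives $\sum_k\delta_{kL}^2\le c_0\chi\sum_k\beta_k^2$.

In a held block, (17) and (18) give $\delta(X_{i-1},Z_i)\le\delta_{kL}+3(\beta_{k-1}+\beta_k)$. In any other block, $\delta(X_{i-1},Z_i)\le\delta_{i-1}+\eta_i+\varepsilon_i$. Using (19) again, and then the Cauchy–Schwarz inequality,
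$$\sum_i\big[\delta_i^2+\delta(X_{i-1},Z_i)^2\big]\le c_0\chi L\sum_k\beta_k^2\le c_0\chi\sum_{i=1}^n(L^2\eta_i^2+\varepsilon_i^2). \tag{20}$$

We now convert (20) into energies. By (8), the kinetic term of the estimator in $J^r_n$ is $\log(1+|\gamma|^2)\le\mu_3\delta(X_{i-1},Z_i)^2$. By (4) and the triangle inequality, $U^m_i(\hat R_i)\le2U^m_i(R^*_i)+2\mu_3\delta_i^2$. Since $\mu_3L^2\le8\chi$,
$$J^r_n(\hat g)\le2J^r_n(g^*)+c_0\chi^2\sum_{i=1}^n(\eta_i^2+\mu_1\varepsilon_i^2).$$
The kinetic term of $g^*$ is $-2\log(1-\eta_i^2/2)\ge\eta_i^2$. Since $R^m_i$ minimizes $U^m_i$, equation (4) also gives
$$\tfrac12\mu_1\varepsilon_i^2\le\Big(\sqrt{U^m_i(R^*_i)}+\sqrt{U^m_i(R^m_i)}\Big)^2\le4U^m_i(R^*_i).$$
Therefore $J^r_n(\hat g)\le c_0\chi^2J^r_n(g^*)$.

For the translation, write $z=z(\nu)$ and $\psi=\psi(\nu)$. Let $a^*_i=(g_i^*)^{-1}\bar p$ and $\iota_i=\bar a^m_i-\hat a^-_i$. The $i$th term of $J^t_n(\hat g)$ is $(1+z)(1-z)^2|\iota_i|^2$. Let $T_i^*$ be the $i$th term of $J^t_n(g^*)$. Prediction preserves distances, so completing squares twice gives
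$$\frac{|a^*_{i-1}-\hat a_{i-1}|^2}\psi+T^*_i\ge\frac{|a^*_i-\hat a^-_i|^2}{1+\psi}+\nu|a_i^*-\bar a^m_i|^2=\frac{|a^*_i-\hat a_i|^2}\psi+(1-z)^2|\iota_i|^2 .$$
Summing over $i$ yields $J^t_n(\hat g)\le(1+z)J^t_n(g^*)\le2J^t_n(g^*)$, which completes the proof of (a). ∎

Bounded gyro noise gives $\eta=O(h)$, and $\lambda$ is of order $h$. The ultimate bound in (b) is therefore also uniform as $h\to0$.

## 7 A Worked Example

The following case can be checked by hand. Two orthogonal directions with normalized weights $3/4$ and $1/4$ give $M=\operatorname{diag}(\frac14,\frac34,1)$. Start at the half-turn $q=(0,1,1,0)/\sqrt2$.

The eigenvalues of $N(q)$ are $0,\frac12,1$. Since $z(\frac12)=\frac12$,
$$\operatorname{tr}\phi(N(q))=\phi(1)+\tfrac12+\log2,\qquad V(q)\approx1.102 .$$
Formula (7) gives $|\gamma|^2=\frac7{16}$ and
$$q^+=\frac{(\sqrt{12},5,3,0)}{\sqrt{46}},\qquad \ell(q,q^+)=\log\tfrac{23}{16}+\tfrac{13}{46}.$$
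One eigenvalue of $N(q^+)$ is $1$. The other two have sum $\frac{33}{46}$ and product $\frac9{184}$, and their images under $z$ are the roots of $23z^2-28z+8$. Hence
$$\operatorname{tr}\phi(N(q^+))=\phi(1)+\tfrac{18}{23}+\log\tfrac{23}8 .$$
Thus $V(q)-V(q^+)=\ell(q,q^+)$, as Theorem 1 asserts.

The error axis turns from $(1,1,0)$ to $(5,3,0)$, toward the least observable direction. The optimal path is therefore not a geodesic.

## 8 Conclusions

The total energy of the pose estimation errors has been minimized exactly in discrete time, for arbitrary beacon geometry, weights and step size. The minimizer is an explicit filter with a state-dependent Riccati gain, and it converges exponentially from every initial estimate. With a supervisor, it remains within a constant factor of the noncausal optimum under arbitrary noise.

The exact solution uses fixed beacons and a scalar inertia, so anisotropic control weights in the problem of [17] remain open. We also do not know the best constant in Theorem 5(a), or whether its dependence on the beacon geometry can be removed.
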